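# How Few Nodes Can Be Sufficiently Scattered without Pure Nodes: Lower Bound and Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mixed-membership stochastic blockmodel with $k$ communities, the memberships of a group of nodes can be identified from second-order graph moments if they are sufficiently scattered and a rank condition holds. With pure nodes, a group of size $k$ is enough. We determine, up to constant factors, how many additional nodes the scattering condition requires when no node has weight above $\gamma$ in any community. For large $k$ and $C_0/k\le\gamma<1$, where $C_0$ is an absolute constant, the smallest sufficiently scattered group has

$$k+\Theta\!\left(\frac1\gamma+\frac{\log k}{\log\log k+\log\frac1{1-\gamma}}\right)$$

nodes. In particular, for every fixed $\gamma<1$, giving up pure nodes costs $\Theta(\log k/\log\log k)$ additional nodes. The lower bound comes from a packing argument in the Gale dual of the membership matrix. The matching examples let many blocks of communities share a few nodes, and the optimal rate is reached with blocks built from projective planes.

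## 1. Introduction

Community detection is often needed for only a small part of a large network. Huang & Fu (2019) showed that such a group can be analyzed by itself, with the rest of the network serving as a source of samples. Their guarantee needs no pure nodes, but the group must be large enough to satisfy a geometric condition. We ask how small it can be.

### 1.1. MMSB and sufficiently scattered memberships

In the mixed-membership stochastic blockmodel (MMSB) of Airoldi et al. (2008), node $i$ has a membership vector $\boldsymbol m_i$ in the probability simplex $\Delta\subset\mathbb R^k$. Nodes $i$ and $j$ are joined with probability $\boldsymbol m_i^\top\boldsymbol B\boldsymbol m_j$. A node is *pure* if its membership is a coordinate vector. Several estimators assume a pure node in each community (Mao et al., 2017; Panov et al., 2017).

Let $\boldsymbol M$ be the $k\times n$ membership matrix of the group of interest. Huang & Fu (2019) count the common neighbors of this group and $k-1$ further nodes. The expected counts factor as $\boldsymbol Y=\boldsymbol\Xi\boldsymbol M$, and the factors are recovered from the smallest simplex enclosing the columns of $\boldsymbol Y$. The analysis uses the following condition, which originates in Huang et al. (2014).

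**Definition 1** (sufficiently scattered). Let
$$\mathcal D=\{\boldsymbol x\in\mathbb R^k:\ \mathbf 1^\top\boldsymbol x=1,\ \|\boldsymbol x\|^2\le 1/(k-1)\}$$
be the ball inscribed in $\Delta$. A matrix $\boldsymbol M$ with columns in $\Delta$ is *sufficiently scattered* if

1. $\mathcal D\subseteq\operatorname{conv}(\boldsymbol M)$, and
2. the relative boundary of $\operatorname{conv}(\boldsymbol M)$ meets $\mathcal D$ only at the points $(\mathbf 1-\boldsymbol e_b)/(k-1)$, $b=1,\dots,k$.

If the columns of $\boldsymbol\Xi$ are affinely independent and $\boldsymbol M$ is sufficiently scattered, the minimum-volume simplex determines $\boldsymbol M$ up to a permutation of its rows (Fu et al., 2015; Lin et al., 2015; Huang & Fu, 2019, Theorem 1).

We call the largest entry of $\boldsymbol M$ its *purity*, and $c=n-k$ its *excess*. Let $N(k,\gamma)$ be the least number of columns in a sufficiently scattered matrix with $k$ rows and purity at most $\gamma$. Pure nodes give $N(k,1)=k$. At the other end, $\gamma\ge2/k$ is necessary, because $\mathcal D$ contains a point with a coordinate equal to $2/k$.

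### 1.2. Necessary conditions and known examples

The standard necessary condition is that each row of $\boldsymbol M$ has at least $k-1$ zeros (Huang et al., 2014; see also Fu et al., 2019). Counting nonzero entries then gives $c\ge1/\gamma-1$. This bound does not grow with $k$. Gillis & Luce (2024) use the further condition that the centroid of each facet of $\Delta$ lies in $\operatorname{conv}(\boldsymbol M)$. That condition alone already holds with $k$ columns, namely the centroids.

The available examples are much larger. Mixing every pair of communities, as in Lin et al. (2015), takes order $k^2$ columns. Random sparse matrices have been studied numerically (Fu et al., 2019), for instance with $n=5k$ and $n=10k$ (Gillis & Luce, 2024). Direct sums of one small example have excess proportional to $k$. Barbarino et al. (2025) study a stronger scattering condition that gives robustness to noise, which is a separate question from size.

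For fixed $\gamma<1$, these results leave the excess anywhere between a constant and a multiple of $k$. We know of no earlier bound that improves the order at either end.

### 1.3. This paper

We close this gap, uniformly in $\gamma$. All logarithms are natural.

**Theorem 1.** *There is an absolute constant $C_0$ such that, for $k\ge2C_0$ and $C_0/k\le\gamma<1$,*

$$N(k,\gamma)-k=\Theta\!\left(\frac1\gamma+\frac{\log k}{\log\log k+\log\frac1{1-\gamma}}\right),$$

*with absolute implied constants. The lower bound holds even if only part 1 of Definition 1 is required.*

Three consequences describe the range of the result.

- If every node must spread over at least $s$ communities, in the sense that $\gamma=1/s$ with $2\le s\le k/C_0$, the optimal excess is $\Theta(s+\log k/\log\log k)$.
- The excess is bounded exactly when $1-\gamma$ is polynomially small in $k$. For even $k\ge4$ there are sufficiently scattered groups of $k+4$ nodes, none of them pure.
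- The same formula holds if purity is measured by $\max_i\|\boldsymbol m_i\|^2$. Indeed, entries at most $\gamma$ imply $\|\boldsymbol m_i\|^2\le\gamma$. Conversely, $\|\boldsymbol m_i\|^2\le\gamma$ implies at least $1/\gamma$ nonzero entries, each at most $1-(1-\gamma)/2$, and the lower bound uses nothing more.

Theorem 1 concerns the hypothesis of the identifiability theorem. It does not rule out identifying smaller groups under other hypotheses. We make no claim about noise or about the convergence of a particular algorithm, and we have not optimized the constants.

Some of our tools are standard. Describing a polytope with few vertices through its linear dependencies is Gale duality (Ziegler, 1995). Deriving a dimension bound from a separated family of vectors is familiar from work on perturbed identity matrices (Alon, 2009). Pooling many items according to a code is the idea behind superimposed codes (Kautz & Singleton, 1964).

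## 2. A Dual Form of the Condition

Call $\boldsymbol z\in\mathbb R^k$ *feasible* if $\boldsymbol M^\top\boldsymbol z\ge0$. We work with the following known reformulation (Huang et al., 2014; Barbarino et al., 2025). Its proof, like all others, is in the supplementary material.

**Lemma 1.** *Part 1 of Definition 1 holds if and only if*
$$\|\boldsymbol z\|\le\mathbf 1^\top\boldsymbol z\quad\text{for every feasible }\boldsymbol z.\tag{1}$$
*Given part 1, part 2 holds if and only if equality in (1) occurs only at nonnegative multiples of coordinate vectors.*

A few observations will be used repeatedly.

- Feasibility does not depend on the scale of the columns. We therefore describe nodes by nonnegative weights and normalize them at the end.
- To verify part 2, it suffices to show that equality in (1) forces $\boldsymbol z\ge0$.
- Deleting rows preserves sufficient scattering, provided that no column becomes zero. To see this, extend $\boldsymbol z$ by zeros.
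- A direct sum of sufficiently scattered matrices is sufficiently scattered. This follows from $w_1^2+w_2^2\le(w_1+w_2)^2$ for $w_1,w_2\ge0$, with equality only if $w_1w_2=0$.

We also use the usual volume bound for packings.

**Lemma 2.** *For $\delta>0$, the cube $[0,1]^d$ contains at least $(d/(2\pi e\delta))^{d/2}$ points with pairwise squared distances at least $\delta$.*

## 3. A Lower Bound from Convex Geometry

### 3.1. Geometric interpretation

Consider all ways of writing the center of the simplex in terms of the nodes:
$$\Pi=\{\boldsymbol\lambda\in\mathbb R^n_+:\ \boldsymbol M\boldsymbol\lambda=\mathbf 1\}.$$
This polytope has dimension at most $c$, and node $i$ defines the affine function $\lambda_i$ on it. If $c$ is small, there must be two nodes in distant parts of the group whose functions nearly coincide. By linear programming duality, value can then be transferred from one of these nodes to the other at almost no cost in $\mathbf 1^\top\boldsymbol z$.

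If both nodes are orthogonal to all the others, the transfer can leave (1) exactly tight. An overlap with a third node makes it violate (1). Without nearly pure nodes, such overlaps are common, so the functions of many nodes must be separated.

### 3.2. The bound

**Theorem 2.** *Let $\boldsymbol M$ have $k$ rows and $k+c$ columns in $\Delta$. Suppose that $\mathcal D\subseteq\operatorname{conv}(\boldsymbol M)$ and that the purity is at most $\gamma=1-\varepsilon<1$. Then $c\ge\max\{2,\,1/\gamma-1\}$, and*
$$k\le\left(\frac{4(c+1)}{\varepsilon}\right)^{9c+21}.$$

The factor $c+1$ in the base appears because a node may spread over about $c$ communities and overlap each other node only slightly. It is the source of the term $\log\log k$ in Theorem 1. Section 4.3 shows that this term cannot be removed.

## 4. Constructions

All three constructions divide the communities into $K$ blocks of size $q$. Each block receives exactly $q$ *local* nodes, which do not contribute to the excess. The remaining nodes are *shared* among the blocks. A code controls how they are shared, so that one block cannot cheaply compensate for a violation in another.

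### 4.1. Nearly pure nodes

**Theorem 3.** *Let $0<\varepsilon\le10^{-6}$ and $d=\lceil4\log k/\log(1/\varepsilon)\rceil$. Then $N(k,1-\varepsilon)\le k+4d$ for even $k\ge4$, and $N(k,1-\varepsilon)\le k+4d+3$ for odd $k\ge7$.*

Here the blocks have size two, with local nodes $(1-\varepsilon,\varepsilon)$ and $(\varepsilon,1-\varepsilon)$. The shared nodes come from a spherical code.

### 4.2. Widely spread nodes

**Theorem 4.** *There is an absolute constant $C_0$ such that $N(k,1/s)\le k+O(s+\log k)$ whenever $2\le s\le k/C_0$.*

The local nodes form the point–hyperplane incidence matrix of a projective space over $\mathbb F_3$. Their complements are pooled according to a code over a fixed alphabet. The resulting excess has optimal order when $s\ge\log k$.

### 4.3. Projective planes

To gain the factor $\log\log k$, we need $O(r)$ shared nodes to serve $r^{\Omega(r)}$ blocks.

**Theorem 5.** *Let $r\ge20000$ be prime, let $q=r^2+r+1$, and let $K$ be an integer with $3r\le K\le(r/20000)^{r/2}$. Then*
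$$N(Kq,1/r)\le Kq+7r+4.$$

We use the projective plane of order $r$ with one point removed. The *points* are the pairs $(g,y)\in\mathbb F_r^2$ together with $r$ slope points. They form $r+1$ *classes* of size $r$: one for each value of $g$, and one containing the slope points.

For $m,b\in\mathbb F_r$, the corresponding *line* consists of all $(g,mg+b)$ and the slope point $m$. Each of these $r^2$ lines meets every class once. Any two lines share exactly one point, and each point lies on $r$ lines.

For $\alpha\in\mathbb F_r$, let $S_\alpha$ consist of all $(g,g^2+\alpha)$ and the slope point $\alpha$. These sets partition the points. Each meets every class once and every line at most three times.

A block has one community for each line and one for each class. Put $\theta=1/4$. The $q$ local nodes are:

- for each point, a node with weight $1$ on the lines through it and weight $\theta$ on its class;
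- one node with weight $1$ on every class.

By Lemma 2, we can give the blocks codewords $\boldsymbol\xi_\beta\in[0,1]^{r+1}$, with coordinates indexed by classes, whose pairwise squared distances are at least $1000$. The shared nodes are as follows.

- **(S1)** For each $\alpha$, one node has weight $3-|\ell\cap S_\alpha|$ on line $\ell$ in every block.
- **(S2)** For each class $g$, four nodes have respective weights $2\pm\xi_{\beta g}$ and $2\pm\xi_{\beta g}^2$ on class $g$ of block $\beta$, for all $\beta$.
- **(S3)** Fix numbers $\rho_\ell\in(1,2)$ that are linearly independent over $\mathbb Q$. For each point $i$ in class $0$, two nodes have respective weights $\rho_\ell$ and $3-\rho_\ell$ on the lines $\ell\ni i$ in every block.

Unspecified weights are zero. There are $r+4(r+1)+2r=7r+4$ shared nodes.

Local nodes are nearly orthogonal, so moving value between blocks can violate (1) only by a relative amount $O(1/r)$. A constant distance between codewords is enough to prevent this, and a cube of dimension $r+1$ holds $r^{\Omega(r)}$ such codewords. The nodes (S3) serve only to remove unwanted cases of equality.

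## 5. Conclusion

We determined the order of the smallest excess of a sufficiently scattered group, for large $k$ and every purity level $\gamma<1$ down to a constant multiple of the barrier $2/k$. At fixed purity below one, the identifiability theorem of Huang & Fu (2019) applies to some groups of $k+O(\log k/\log\log k)$ nodes, and to no group whose excess has smaller order. We leave open the range $2/k\le\gamma<C_0/k$, and whether volume minimization can identify smaller groups that are not sufficiently scattered.

## References

Airoldi, E. M., Blei, D. M., Fienberg, S. E., and Xing, E. P. Mixed membership stochastic blockmodels. *Journal of Machine Learning Research*, 9:1981–2014, 2008.

Alon, N. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

Barbarino, G., Gillis, N., and Saha, S. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.

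Fu, X., Ma, W.-K., Huang, K., and Sidiropoulos, N. D. Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain. *IEEE Transactions on Signal Processing*, 63(9), 2015.

Fu, X., Huang, K., Sidiropoulos, N. D., and Ma, W.-K. Nonnegative matrix factorization for signal and data analytics: Identifiability, algorithms, and applications. *IEEE Signal Processing Magazine*, 36:59–80, 2019.

Gillis, N. and Luce, R. Checking the sufficiently scattered condition using a global non-convex optimization software. arXiv:2402.06019, 2024.

Huang, K. and Fu, X. Detecting overlapping and correlated communities without pure nodes: Identifiability and algorithm. In *International Conference on Machine Learning*, PMLR 97, 2019.

Huang, K., Sidiropoulos, N. D., and Swami, A. Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition. *IEEE Transactions on Signal Processing*, 62(1):211–224, 2014.

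Kautz, W. H. and Singleton, R. C. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4):363–377, 1964.

Lin, C.-H., Ma, W.-K., Li, W.-C., Chi, C.-Y., and Ambikapathi, A. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case. *IEEE Transactions on Geoscience and Remote Sensing*, 53(10):5530–5546, 2015.

Mao, X., Sarkar, P., and Chakrabarti, D. On mixed memberships and symmetric nonnegative matrix factorizations. In *International Conference on Machine Learning*, pp. 2324–2333, 2017.

Panov, M., Slavnov, K., and Ushakov, R. Consistent estimation of mixed memberships with successive projections. In *International Workshop on Complex Networks and their Applications*, pp. 53–64, 2017.

Ziegler, G. M. *Lectures on Polytopes*. Springer, 1995.

---

# Supplementary Material

Sums over $\beta\ne\beta'$ run over ordered pairs.

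## A. Proofs of Lemmas 1 and 2

**Lemma 1.** Every affine function on the hyperplane $\mathbf 1^\top\boldsymbol x=1$ has the form $\boldsymbol z^\top\boldsymbol x$. The ball $\mathcal D$ has center $\mathbf 1/k$ and squared radius $1/(k(k-1))$. With $W=\mathbf 1^\top\boldsymbol z$,
$$\min_{\boldsymbol x\in\mathcal D}\boldsymbol z^\top\boldsymbol x=\frac Wk-\sqrt{\frac{\|\boldsymbol z\|^2-W^2/k}{k(k-1)}}.$$
This is nonnegative exactly when $\|\boldsymbol z\|\le W$. The first claim follows by separation.

The minimum is zero exactly when $\|\boldsymbol z\|=W$. For $\boldsymbol z\ne0$, it is then attained only at $(\mathbf 1-\boldsymbol z/W)/(k-1)$. Given part 1, a point of $\mathcal D$ lies on the relative boundary of $\operatorname{conv}(\boldsymbol M)$ exactly when a nonzero feasible $\boldsymbol z$ vanishes there. This proves the second claim. ∎

**Lemma 2.** Balls of radius $\sqrt\delta$ around the points of a maximal separated set cover the cube. Each has volume $(\pi\delta)^{d/2}/\Gamma(d/2+1)\le(2\pi e\delta/d)^{d/2}$. ∎

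## B. Proof of Theorem 2

**Step 1: sparsity.** If $\boldsymbol M^\top\boldsymbol z=0$, applying (1) to $\pm\boldsymbol z$ gives $\boldsymbol z=0$. Thus $\boldsymbol M$ has rank $k$.

We recall why each row $b$ has at least $k-1$ zeros. Otherwise, some $\boldsymbol v\ne0$ with $v_b=0$ is orthogonal to all columns that vanish in row $b$. Both vectors $\boldsymbol e_b\pm t\boldsymbol v$ are then feasible for small $t>0$. Adding their inequalities (1) gives $2\sqrt{1+t^2\|\boldsymbol v\|^2}\le2$, a contradiction.

Hence each row has at most $c+1$ nonzero entries. Each column has at least $\max\{2,1/\gamma\}$, so
$$k(c+1)\ge(k+c)\max\{2,1/\gamma\}.$$
It follows that $c\ge2$ and $c\ge1/\gamma-1$.

**Step 2: many nodes overlap another node.** Put $S=4(c+1)$ and $h=\varepsilon/S$. Call a node *small* if its support has size at most $S$. At most $k/4$ nodes are not small.

Call an entry *heavy* if it is at least $h$. Every small node has two heavy entries: its largest entry is at least $1/S$, and its other entries sum to at least $\varepsilon$.

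Call a small node *linked* if it and another small node have heavy entries in the same row. The unlinked small nodes have disjoint sets of heavy rows, so there are at most $k/2$ of them. Consequently, at least $k/4$ nodes are linked.

**Step 3: two similar nodes.** By (1) and Farkas' lemma, the polytope $\Pi$ of Section 3.1 is nonempty. Its dimension is at most $c$. Assign to each linked node $i$ the pair
$$(\boldsymbol\lambda\mapsto\lambda_i,\ \sigma_i),\qquad\sigma_i=\|\boldsymbol m_i\|^{-2}.$$
Use the supremum norm on $\Pi$ for the first component, and the maximum of the two component norms for the pair. The pairs lie in a normed space of dimension at most $c+2$.

Each pair has norm at most $S$. Indeed, a small node has an entry at least $1/S$, which gives $0\le\lambda_i\le S$ on $\Pi$. Also $1\le\sigma_i\le S$.

Set $\eta=h^4/(5S)$. The ball of radius $S$ can be covered by at most
$$(1+4S/\eta)^{c+2}=(1+20S^6/\varepsilon^4)^{c+2}\le(S/\varepsilon)^{9(c+2)}$$
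sets of diameter at most $\eta$. Suppose that $k>(S/\varepsilon)^{9c+21}$. Then one of these sets contains more than $S^3/4\ge S^2/2$ linked nodes.

Choose one of them, $i$, and a small node $j\ne i$ sharing a heavy row with it. At most $2S(c+1)=S^2/2$ nodes meet the support of $i$ or $j$. The same covering set therefore contains a node $i'$ whose support is disjoint from both. We have
$$\boldsymbol m_i^\top\boldsymbol m_j\ge h^2,\qquad|\sigma_i-\sigma_{i'}|\le\eta,\qquad\max_{\boldsymbol\lambda\in\Pi}(\lambda_{i'}-\lambda_i)\le\eta.$$

**Step 4: a contradiction.** Linear programming duality provides $\boldsymbol y\in\mathbb R^k$ with
$$\boldsymbol M^\top\boldsymbol y\ge\boldsymbol e_{i'}-\boldsymbol e_i,\qquad\mathbf 1^\top\boldsymbol y\le\eta.$$
For each $b$ with $M_{bi}>0$, the vector $\boldsymbol y+\boldsymbol e_b/M_{bi}$ is feasible. By (1), its norm is at most $\eta+1/M_{bi}$. Squaring and multiplying by $M_{bi}^2$ gives
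$$M_{bi}^2\|\boldsymbol y\|^2+2M_{bi}y_b\le2\eta M_{bi}+\eta^2M_{bi}^2.$$
Summing over $b$ yields $\|\boldsymbol y\|^2/\sigma_i+2\boldsymbol m_i^\top\boldsymbol y\le3\eta$. Thus $\boldsymbol v=\boldsymbol y+\sigma_i\boldsymbol m_i$ satisfies
$$\|\boldsymbol v\|^2\le\sigma_i+3\eta\sigma_i.$$

On the other hand, $\boldsymbol m_{i'}^\top\boldsymbol v\ge1$ and $\boldsymbol m_j^\top\boldsymbol v\ge h^2$. The vectors $\boldsymbol m_{i'}$ and $\boldsymbol m_j$ are orthogonal, and $\|\boldsymbol m_j\|\le1$. Bessel's inequality gives $\|\boldsymbol v\|^2\ge\sigma_{i'}+h^4$. Therefore
$$h^4\le\eta+3\eta S\le4\eta S=\tfrac45h^4,$$
which is impossible. ∎

## C. Proof of Theorem 3

First let $k=2K$, and put $\mu=\varepsilon/(1-2\varepsilon)$. Apply Lemma 2 with $\delta=48\mu d$. It supplies at least
$$(96\pi e\mu)^{-d/2}\ge\varepsilon^{-d/4}\ge k$$
points, from which we choose $\boldsymbol\xi_1,\dots,\boldsymbol\xi_K$. Define $\phi_{\beta j}=\pi/6+\xi_{\beta j}/2$ and
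$$\boldsymbol\kappa_\beta=d^{-1/2}(\cos\phi_{\beta1},\sin\phi_{\beta1},\dots,\cos\phi_{\beta d},\sin\phi_{\beta d}).$$
These are positive unit vectors. Since $\cos x\le1-x^2/3$ for $|x|\le1$, distinct ones have inner product at most $1-4\mu$.

Give each block the local nodes $(1-\varepsilon,\varepsilon)$ and $(\varepsilon,1-\varepsilon)$. For $b\in\{1,2\}$ and $j\le2d$, add a shared node with weight $\kappa_{\beta j}$ on community $b$ of each block $\beta$. Its nonzero weights differ by a factor at most $\sqrt3$, and $K\ge2$. Its normalized entries are therefore below $2/3$.

Let $\boldsymbol z$ be feasible. Write $w_\beta=z_{\beta1}+z_{\beta2}$, $W=\sum_\beta w_\beta$, and $\nu_\beta=\max\{0,-z_{\beta1},-z_{\beta2}\}$. The local nodes give
$$w_\beta\ge0,\qquad\nu_\beta\le\mu w_\beta,\qquad z_{\beta b}\le(1+\mu)w_\beta.$$
In particular, $\|\boldsymbol z_\beta\|^2\le w_\beta^2+2(1+\mu)\nu_\beta w_\beta$.

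Order the blocks so that $w_1$ is largest. The shared nodes give $\sum_\beta z_{\beta b}\boldsymbol\kappa_\beta\ge0$. Taking the inner product with $\boldsymbol\kappa_1$ shows that
$$\nu_1\le(1-4\mu)(1+\mu)(W-w_1).$$
For the other blocks, $\sum_{\beta>1}\nu_\beta w_\beta\le\mu w_1(W-w_1)$. Hence
$$\|\boldsymbol z\|^2-\sum_\beta w_\beta^2\le(1+\mu)(1-2\mu)\cdot2w_1(W-w_1).$$
Now $(1+\mu)(1-2\mu)<1$ and $W^2-\sum_\beta w_\beta^2\ge2w_1(W-w_1)$. This proves (1). Equality forces $W=w_1$. Then all other blocks vanish and $\nu_1=0$, so $\boldsymbol z\ge0$.

For odd $k$, apply the construction to $k-3$ communities. Take its direct sum with the six permutations of $(1-\varepsilon,\varepsilon,0)$. Their hull is $\{\boldsymbol x\in\Delta:\max_bx_b\le1-\varepsilon\}$. They are sufficiently scattered, since all coordinates in the corresponding disc $\mathcal D$ are at most $2/3$. ∎

## D. Proof of Theorem 4

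**Construction.** Let $h$ be the smallest number of the form $(3^m-1)/2$ that is at least $\max\{4s,8\log k\}$. Put $q=3h+1$ and $\lambda=(h-1)/3$. The projective space of dimension $m$ over $\mathbb F_3$ has $q$ points and $q$ hyperplanes. Each hyperplane contains $h$ points, each point lies in $h$ hyperplanes, and two hyperplanes share $\lambda$ points.

We have $q=O(s+\log k)$. Taking $C_0$ large enough ensures that $K=\lceil k/q\rceil\ge16$.

A uniformly random word in $\{1,\dots,200\}^q$ agrees with a fixed word in at least $q/24$ positions with probability at most $(24e/200)^{q/24}\le e^{-q/24}$. Since $K\le k\le e^{q/24}$, we can greedily choose $K$ words $\boldsymbol\xi_\beta$ with at most $q/24\le h/6$ agreements between any two.

The communities of a block are the hyperplanes. Let $\boldsymbol p_i\in\{0,1\}^q$ indicate those containing point $i$. We use the following nodes.

- Each block has the local nodes $\boldsymbol p_i$.
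- For each point $i$ and symbol $\rho$, consider the set $I=\{\beta:\xi_{\beta i}=\rho\}$. If it is nonempty, add a node equal to $\mathbf 1-\boldsymbol p_i$ on the blocks in $I$ and zero elsewhere.
- Fix a point $i_0$. For each hyperplane $b$, add two nodes, equal on every block to $\boldsymbol p_{i_0}+\boldsymbol e_b$ and to $\mathbf 1-\boldsymbol p_{i_0}+\boldsymbol e_b$, respectively.

There are at most $Kq+202q$ nodes.

**The inequality.** Let $\boldsymbol z$ be feasible. Put $w_\beta=\mathbf 1^\top\boldsymbol z_\beta$ and $t_{\beta i}=\boldsymbol p_i^\top\boldsymbol z_\beta\ge0$. The incidence relations give
$$\sum_it_{\beta i}=hw_\beta,\qquad(h-\lambda)\bigl(\|\boldsymbol z_\beta\|^2-w_\beta^2\bigr)=\sum_it_{\beta i}(t_{\beta i}-w_\beta).\tag{2}$$
Thus $w_\beta\ge0$, and $w_\beta=0$ implies $\boldsymbol z_\beta=0$. Order the blocks by decreasing $w_\beta$, and set $\Omega=\sum_{\beta\ne\beta'}w_\beta w_{\beta'}$.

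Fix a pair $(i,\rho)$ with nonempty $I$. Let $\beta_0$ be the first element of $I$, and put $V=\sum_{\beta\in I}w_\beta$. The corresponding shared node gives $\sum_{\beta\in I}t_{\beta i}\le V$. Therefore
$$\begin{aligned}
\sum_{\beta\in I}t_{\beta i}(t_{\beta i}-w_\beta)
&\le\sum_{\beta\in I}t_{\beta i}(V-w_\beta)\\
&\le V(V-w_{\beta_0})+w_{\beta_0}\sum_{\beta\in I\setminus\{\beta_0\}}t_{\beta i}\\
&\le\sum_{\substack{\beta,\beta'\in I\\\beta\ne\beta'}}w_\beta w_{\beta'}+\sum_{\beta\in I}t_{\beta i}\sum_{\beta'<\beta}w_{\beta'}.
\end{aligned}$$
Sum over all $(i,\rho)$. The first terms contribute at most $h\Omega/6$, by the choice of code. The second terms contribute $h\Omega/2$, by (2). Hence
$$\|\boldsymbol z\|^2\le\sum_\beta w_\beta^2+\frac{2h/3}{h-\lambda}\,\Omega=(\mathbf 1^\top\boldsymbol z)^2-\frac{\Omega}{2h+1}.$$
This proves (1).

**Equality.** Equality forces $\Omega=0$, so only the first block can be nonzero. Then $0\le t_{1i}\le w_1$ for all $i$, and (2) forces $t_{1i}\in\{0,w_1\}$. For each $b$, one of the two nodes built from $i_0$ and $b$ now has inner product exactly $z_{1b}$ with $\boldsymbol z$. Thus $\boldsymbol z\ge0$.

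**Size and purity.** Delete $Kq-k<q$ rows, at most $\lceil q/K\rceil\le h/2$ from each block. Before deletion, every column has entries in $\{0,1,2\}$ and at least $h$ nonzero entries in some block. After deletion and normalization, all entries are at most $4/h\le1/s$. The number of columns is at most $k+203q$. ∎

## E. Proof of Theorem 5

Every normalized local node has entries at most $1/r$. For (S1), (S2) and (S3), the entries are at most $3/(K(2r^2-r))$, $3/K$ and $2/(Kr)$, respectively. Since $K\ge3r$, the purity is at most $1/r$. It remains to verify Lemma 1.

**Step 1: consequences of feasibility.** Let $\boldsymbol z$ be feasible. In block $\beta$, write $z_{\beta\ell}$ for its coordinates on lines and $x_{\beta g}$ for its coordinates on classes. Define
$$a_\beta=\sum_\ell z_{\beta\ell},\quad u_\beta=\sum_gx_{\beta g},\quad A=\sum_\beta a_\beta,\quad U=\sum_\beta u_\beta,\quad X_g=\sum_\beta x_{\beta g}.$$
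Then $\mathbf 1^\top\boldsymbol z=A+U$. Put $L_g=r\theta X_g$ and $\theta'=r\theta/(r+1)$.

The local nodes give $u_\beta\ge0$ and, for each point $i$ in class $g$,
$$t_{\beta i}:=\sum_{\ell\ni i}z_{\beta\ell}+\theta x_{\beta g}\ge0.$$
Introduce the nonnegative quantities
$$T_{\beta g}=\sum_{i\in g}t_{\beta i}=a_\beta+r\theta x_{\beta g},\qquad\omega_\beta=\frac1{r+1}\sum_gT_{\beta g}=a_\beta+\theta'u_\beta.$$
Their totals are $\sum_\beta T_{\beta g}=A+L_g$ and $\bar\omega:=\sum_\beta\omega_\beta=A+\theta'U$.

Summing the inequalities from (S1) gives $(2r-1)A\ge0$. Each of them separately says that $\sum_\beta\sum_{i\in S_\alpha}t_{\beta i}\le3A+\theta U$. Thus
$$A\ge0,\qquad t_{\beta i}\le3A+\theta U.\tag{3}$$

The nodes (S2) give $X_g\ge0$ and $|\sum_\beta\xi_{\beta g}^jx_{\beta g}|\le2X_g$ for $j=1,2$. Since $r\theta x_{\beta g}=T_{\beta g}+\theta'u_\beta-\omega_\beta$, it follows that
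$$\Bigl|\sum_\beta(\xi_{\beta g}-\tau)^2(T_{\beta g}+\theta'u_\beta-\omega_\beta)\Bigr|\le7L_g\qquad(0\le\tau\le1).\tag{4}$$

Each line has $r+1$ points, and two lines share one. Hence
$$\sum_g\sum_{i\in g}(t_{\beta i}-\theta x_{\beta g})^2=r\sum_\ell z_{\beta\ell}^2+a_\beta^2.\tag{5}$$
Expanding (5) and summing over blocks gives
$$\|\boldsymbol z\|^2=\frac1r\sum_{\beta,i}t_{\beta i}^2-\frac1r\sum_\beta(a_\beta^2+2\theta a_\beta u_\beta)+(1-\theta^2)\sum_{\beta,g}x_{\beta g}^2.\tag{6}$$

If $\omega_\beta=u_\beta=0$, then all $t_{\beta i}$, $a_\beta$ and $x_{\beta g}$ vanish, and (5) shows that the whole block vanishes. In particular, $A=U=0$ implies $\boldsymbol z=0$. Assume from now on that $A+U>0$.

**Step 2: an upper bound on the norm.** Let $g_*$ maximize $X_g$. Define the nonnegative quantities
$$V=U(U-X_{g_*}),\qquad P_g=\sum_{\beta\ne\beta'}T_{\beta g}T_{\beta'g},$$
$$\Omega=\sum_{\beta\ne\beta'}\omega_\beta\omega_{\beta'},\qquad\Upsilon=\sum_{\beta\ne\beta'}\omega_\beta u_{\beta'}.$$
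Call a class *light* if $L_g\le2A+\theta U$. Let $\widehat P_g=P_g$ for light classes and $\widehat P_g=0$ otherwise. Put $\bar P=r^{-1}\sum_g\widehat P_g$. We bound the three terms of (6) in turn.

For a light class,
$$\sum_\beta\sum_{i\in g}t_{\beta i}^2\le\sum_\beta T_{\beta g}^2=(A+L_g)^2-P_g\le A^2+L_g(4A+\theta U)-P_g.$$
For any other class, (3) bounds the same sum by
$$(3A+\theta U)(A+L_g)\le A^2+L_g(4A+\theta U).$$
As $\sum_gL_g=r\theta U$, we obtain
$$\frac1r\sum_{\beta,i}t_{\beta i}^2\le\frac{r+1}rA^2+4\theta AU+\theta^2U^2-\bar P.\tag{7}$$

For the second term, substitute $a_\beta=\omega_\beta-\theta'u_\beta$ to get
$$\sum_{\beta\ne\beta'}(a_\beta a_{\beta'}+2\theta a_\beta u_{\beta'})=\Omega+2(\theta-\theta')\Upsilon-\theta'(2\theta-\theta')\sum_{\beta\ne\beta'}u_\beta u_{\beta'}.$$
The corresponding sum over all pairs is $A^2+2\theta AU\ge A^2$, and $\theta-\theta'\le\theta/r$. Therefore
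$$-\frac1r\sum_\beta(a_\beta^2+2\theta a_\beta u_\beta)\le-\frac{A^2}r+\frac\Omega r+\frac{2\theta\Upsilon}{r^2}.\tag{8}$$

For the third term, $\sum_g(T_{\beta g}-\omega_\beta)=0$ implies
$$(r\theta)^2\sum_gx_{\beta g}x_{\beta'g}=\sum_gT_{\beta g}T_{\beta'g}-(r+1)\omega_\beta\omega_{\beta'}+(r+1)\theta'^2u_\beta u_{\beta'}.$$
Also $\sum_gX_g^2\le UX_{g_*}=U^2-V$. Subtracting the terms with $\beta\ne\beta'$ gives
$$\sum_{\beta,g}x_{\beta g}^2\le U^2-V+\frac{(r+1)\Omega-P_{g_*}}{(r\theta)^2}.\tag{9}$$

Insert (7)–(9) into (6), using $\theta=1/4$ and $r+1\le2r$. The result is
$$(A+U)^2-\|\boldsymbol z\|^2\ge\Lambda-\frac{31\,\Omega}r-\frac{\Upsilon}{2r^2},\qquad\Lambda:=AU+\bar P+\frac V2+\frac{P_{g_*}}{r^2}.\tag{10}$$

**Step 3: bounding $\Omega$.** Suppose first that $U\le A$. Then $A>0$ and $\bar\omega\le2A$. For each class $g$, choose a block $\beta(g)$ maximizing $T_{\beta g}$, and put $\tau_g=\xi_{\beta(g),g}$. We have
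$$P_g=\sum_\beta T_{\beta g}(A+L_g-T_{\beta g})\ge A\sum_{\beta\ne\beta(g)}T_{\beta g}.$$
For a light class, (4) therefore gives
$$\sum_\beta\omega_\beta(\xi_{\beta g}-\tau_g)^2\le\widehat P_g/A+\theta U+7L_g.$$
This also holds for the other classes, where the left side is at most $\bar\omega\le L_g$.

A weighted mean minimizes the weighted sum of squared deviations. Hence
$$\sum_{\beta,\beta'}\omega_\beta\omega_{\beta'}(\xi_{\beta g}-\xi_{\beta'g})^2\le2\bar\omega\sum_\beta\omega_\beta(\xi_{\beta g}-\tau_g)^2.$$
Summing over $g$ and using the distance of the code yields
$$1000\,\Omega\le4A\bigl(r\bar P/A+9r\theta U\bigr)\le9r\Lambda.$$

Suppose next that $U>A$, so $\bar\omega\le2U$. Write $(r+1)\omega_\beta=T_{\beta g_*}+R_\beta$, where $R_\beta\ge0$ and $\sum_\beta R_\beta=rA+r\theta(U-X_{g_*})$. Then
$$\Omega\le\frac{P_{g_*}}{(r+1)^2}+\frac{2\bar\omega}{r+1}\sum_\beta R_\beta\le\frac{P_{g_*}}{r^2}+4AU+V\le4\Lambda.$$
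In both cases,
$$\Omega/r\le0.009\,\Lambda.\tag{11}$$

**Step 4: bounding $\Upsilon$.** Apply (4) with $\tau=\xi_{\beta g}$ and discard the nonnegative terms containing $T$. This gives
$$\theta'\sum_{\beta'}(\xi_{\beta'g}-\xi_{\beta g})^2u_{\beta'}\le\sum_{\beta'}(\xi_{\beta'g}-\xi_{\beta g})^2\omega_{\beta'}+7L_g.$$
Multiply by $\omega_\beta$, and sum over $\beta$ and over $g\ne g_*$. On these $r$ coordinates, distinct codewords have squared distance between $999$ and $r$. Thus
$$999\,\theta'\Upsilon\le r\Omega+7r\theta(U-X_{g_*})\bar\omega\le r\Omega+2r\Lambda,$$
where we used $(U-X_{g_*})\bar\omega\le AU+\theta V\le\Lambda$. Together with $\theta'\ge1/8$ and (11), this implies
$$\Upsilon/(2r^2)\le0.001\,\Lambda.\tag{12}$$
By (10)–(12), $(A+U)^2-\|\boldsymbol z\|^2\ge\Lambda/2\ge0$. This proves (1).

**Step 5: equality.** If equality holds in (1), then $\Lambda=0$. By (11) and (12), also $\Omega=\Upsilon=0$. Since $\bar\omega>0$, exactly one block has $\omega_\beta>0$. All other blocks have $\omega_{\beta'}=u_{\beta'}=0$, so they vanish. We drop the block index. Now $x_g=X_g\ge0$ and $AU=V=0$.

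If $A=0$, then $V=0$ forces $x_{g_*}=U$ and $x_g=0$ for the other classes. The values $t_i$ vanish outside class $g_*$. Within it, they sum to $r\theta U$ and are at most $\theta U$ by (3). They all equal $\theta U$, so (5) gives $z_\ell=0$ for every line. Hence $\boldsymbol z\ge0$.

If $U=0$, then $x_g=0$ and $T_g=A$ for every class. Equality in (1), together with (6), gives $\sum_it_i^2=(r+1)A^2$. Each class therefore has one point with $t_i=A$, and its other values are zero. Since
$$\sum_{i\in\ell}t_i=rz_\ell+A,$$
every $z_\ell$ is an integer multiple of $A/r$.

Let $i_0$ be the point of class $0$ with $t_{i_0}=A$. For any other point $i$ of that class, $\sum_{\ell\ni i}z_\ell=0$. Its two nodes (S3) then force $\sum_{\ell\ni i}\rho_\ell z_\ell=0$. Linear independence over $\mathbb Q$ gives $z_\ell=0$ for all $\ell\ni i$.

Only lines through $i_0$ remain. Each such line $\ell$ contains a point $j$ of class $1$ that lies on no other line through $i_0$. Thus $z_\ell=t_j\ge0$, and again $\boldsymbol z\ge0$. ∎

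## F. Proof of Theorem 1

Take $C_0\ge100$ large enough for Theorem 4, and put $\varepsilon=1-\gamma$.

**Lower bound.** Theorem 2 gives $c\ge\max\{2,1/\gamma-1\}\ge1/(2\gamma)$. It also gives
$$\log k\le20c\log\frac{4(c+1)}\varepsilon,$$
since $9c+21\le20c$ for $c\ge2$. Thus either $c>\log k$, or
$$c\ge\frac{\log k}{20\log(8\log k/\varepsilon)}.$$
In both cases $c$ is at least a constant multiple of each term in the theorem. Only part 1 of Definition 1 was used.

**Upper bound.** Put $s=\max\{2,1/\gamma\}$, so that $2\le s\le k/C_0$. We first show that
$$N(k,1/s)-k=O\!\left(s+\frac{\log k}{\log\log k}\right).\tag{13}$$
If $s\ge\log k$, or if $k$ is below any fixed absolute constant, this follows from Theorem 4.

Otherwise, let $r_0=\lceil\max\{s,4\log k/\log\log k\}\rceil$. By Bertrand's postulate, there is a prime $r\in[r_0,2r_0]$. Set $q=r^2+r+1$ and $K=\lfloor k/q\rfloor-1$. Since $r=O(\log k)$, all sufficiently large $k$ satisfy
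$$r\ge\max\{C_0,20000\},\qquad3r\le K\le k\le(r/20000)^{r/2}.$$

Theorem 5 handles $Kq$ communities with excess $7r+4$. The number $k'$ of remaining communities lies in $[q,2q)$, so $r\le k'/C_0$. Theorem 4 handles them with purity at most $1/r$ and excess $O(r+\log q)=O(r)$. The direct sum of the two matrices proves (13).

Since $N(k,\gamma)\le N(k,1/s)$ and $s\le2/\gamma$, (13) gives the required bound when $\varepsilon>10^{-6}$. For $\varepsilon\le10^{-6}$, take the better of (13) and Theorem 3. The excess is then
$$O\!\left(1+\frac{\log k}{\max\{\log\log k,\ \log(1/\varepsilon)\}}\right),$$
which has the required order. ∎
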